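# Capacity, Stability and Optimal Topological Generalization Bounds for Random Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case generalization error along an optimization trajectory can be bounded by the topological complexity of that trajectory. Most such bounds contain intractable mutual information terms. Tuci et al. (2025) replaced these terms by a *random set stability* parameter $\beta_n$, at three costs: the rate drops to $\beta_n^{1/3}$, the bounds hold only in expectation, and the complexity is Euclidean and involves a Lipschitz constant. We overcome all three under the same stability assumption. For losses in $[0,1]$, we bound the expected worst-case error by a constant times $\sqrt{(\beta_n+1/n)(1+\mathbb E\log\mathbf C)}$, where $\mathbf C$ is a persistent homology complexity computed from the training losses alone. We also prove high-probability versions, including one for a single training run, and bounds in terms of ordinary magnitude. The proofs rest on a capacity whose logarithm grows at a rate proportional to the generalization error as training points are added to the metric. Lower bounds show that our expected and single-run bounds are optimal up to absolute constants when $\beta_n\ge 1/n$.

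## 1 Introduction

Let $\mu_z$ be a distribution on a data space $\mathcal Z$, let $\ell:\mathbb R^d\times\mathcal Z\to[0,B]$ be a loss, and let $S=(z_1,\dots,z_n)\sim\mu_z^{\otimes n}$. A learner wants a small population risk but only observes the empirical risk. These risks and their gap are
$$
\mathcal R(w):=\mathbb E_{z\sim\mu_z}\ell(w,z),\qquad \widehat{\mathcal R}_S(w):=\frac1n\sum_{i=1}^n\ell(w,z_i),\qquad G_S(w):=\mathcal R(w)-\widehat{\mathcal R}_S(w).
$$
We consider algorithms that output a nonempty closed set $\mathcal W_{S,U}\subset\mathbb R^d$, where the internal randomness $U$ is independent of $S$. Our object is the *worst-case generalization error*
$$
G_S(\mathcal W_{S,U}):=\sup_{w\in\mathcal W_{S,U}}G_S(w).
$$

**Example 1.1.** If $\mathcal W_{S,U}$ collects the iterates of a stochastic optimizer, a bound on $G_S(\mathcal W_{S,U})$ covers every rule for choosing a checkpoint.

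**Example 1.2.** Singletons give the usual setting of algorithmic stability. Constant sets give that of uniform convergence.

A line of work relates this error to fractal dimensions of $\mathcal W_{S,U}$ (Şimşekli et al., 2020; Birdal et al., 2021; Dupuis et al., 2023, 2024). For finite trajectories, Andreeva et al. (2024) use the weighted lifetime sums $\mathbf E^\alpha$ and the positive magnitude $\mathbf{PMag}$. These results pay for the dependence between $S$ and $\mathcal W_{S,U}$ with mixing or mutual information terms, which may be infinite.

Stability offers another route. Foster et al. (2019) studied deterministic sets that move little, uniformly over test points, when one example is replaced. Their bounds involve diameter-type quantities or a Rademacher complexity that ranges over many retrained sets. Tuci et al. (2025) introduced random set stability, which only asks for closeness at each test point and on average over $U$. Their main result (Theorem 4.4) applies to finite sets on which the loss is $L_{S,U}$-Lipschitz, with $\beta_n^{-2/3}$ an integer dividing $n$. For $\alpha\in(0,1]$ and $\lambda>0$, it gives
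$$
\mathbb E\,G_S(\mathcal W_{S,U})\le\beta_n^{1/3}\Big(2+2B+2B\,\mathbb E\sqrt{2\log\big(1+2(2L_{S,U}\sqrt n/B)^\alpha\,\mathbf E^\alpha(\mathcal W_{S,U})\big)}\Big),\tag{1}
$$
$$
\mathbb E\,G_S(\mathcal W_{S,U})\le\beta_n^{1/3}\Big(2+\lambda B+\frac{2B}\lambda\,\mathbb E\log\mathbf{PMag}\big(\lambda L_{S,U}\beta_n^{-1/3}B^{-1}\cdot\mathcal W_{S,U}\big)\Big).\tag{2}
$$
The framework has since been applied to random attractors (Tuci et al., 2026). To our knowledge, (1) and (2) remain the best topological bounds under this assumption; see the survey of Leroux et al. (2026). When $\beta_n$ is of order $1/n$, they decay like $n^{-1/3}$. Their authors name two further limitations: there is no high-probability statement, and the data-dependent pseudometric of Dupuis et al. (2023) is not covered.

**Contributions.** We show that a stable random set obeys the topological bounds of a fixed set, with $n$ replaced by the *effective sample size*
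$$
m:=\Big(\frac{\beta_n}{B}+\frac1n\Big)^{-1}.
$$

- We introduce the *loss capacity* of a set and prove that it controls the worst-case error of every stable random set (Theorem 3.4).
- With no Lipschitz assumption, we deduce
$$
\mathbb E\,G_S(\mathcal W_{S,U})\le 28B\sqrt{\frac{1+\mathbb E\log\big(1+(\sqrt m/B)^\alpha\,\mathbf E^\alpha_{\rho_S}(\mathcal W_{S,U})\big)}{m}},
$$
where $\rho_S$ is the training-loss pseudometric (Theorem 4.1). For $\beta_n=\mathcal O(1/n)$, the prefactor is of order $n^{-1/2}$.
- We prove the corresponding improvement of (2), with magnitude in place of positive magnitude (Theorem 4.2).
- Both theorems also hold with high probability, in terms of the complexity at the observed dataset or the observed run.
- We prove matching lower bounds. We also show that improving the exponent in (1) requires moving the expectation inside the square root (Theorem 5.1).

All proofs are in the appendices.

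## 2 Technical Background

Let $\mathrm{CL}(\mathbb R^d)$ be the nonempty closed subsets of $\mathbb R^d$, with the Effros $\sigma$-algebra. The maps $\ell$ and $(S,U)\mapsto\mathcal W_{S,U}$ are measurable. As in earlier work, the covering numbers and topological complexities of $\mathcal W_{S,U}$ are taken to be measurable.

**Assumption 2.1.** The loss takes values in $[0,B]$, and $\ell(\cdot,z)$ is continuous on $\mathcal W_{S,U}$ for all $z,S,U$.

Continuity is automatic for finite sets. We write $S\simeq S'$ when two datasets differ in one position. A *selection* is a measurable map $\omega:\mathrm{CL}(\mathbb R^d)\times\mathcal Z^n\to\mathbb R^d$ with $\omega(\mathcal W,S)\in\mathcal W$.

**Assumption 2.2 (Random set stability; Tuci et al., 2025).** For each selection $\omega$ there is a measurable map $\omega':\mathrm{CL}(\mathbb R^d)\times\mathbb R^d\to\mathbb R^d$, with $\omega'(\mathcal W_{S,U},\cdot)\in\mathcal W_{S,U}$ for all $S,U$, such that for all $S\simeq S'$ and $z\in\mathcal Z$,
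$$
\mathbb E_U\big|\ell(w,z)-\ell(\omega'(\mathcal W_{S',U},w),z)\big|\le\beta_n,\qquad\text{where }w=\omega(\mathcal W_{S,U},S).
$$

The original assumption also requires the bound $J\beta_n$ when $J$ examples are replaced. Our upper bounds only use $J=1$. Our lower bounds satisfy the requirement for every $J$.

For $x=(x_1,\dots,x_t)\in\mathcal Z^t$, define
$$
\rho_x(w,w'):=\frac1t\sum_{j=1}^t|\ell(w,x_j)-\ell(w',x_j)|,\qquad d_x:=\frac tB\,\rho_x,
$$
with $d_x:=0$ if $t=0$. The choice $x=S$ gives the pseudometric $\rho_S$ of Dupuis et al. (2023).

Let $\rho$ be a pseudometric on $\mathcal W$. The covering number $N^\rho_\delta(\mathcal W)$ is the least number of balls of radius $\delta$, centered in $\mathcal W$, that cover $\mathcal W$. For finite $\mathcal W$ and $\alpha\in(0,1]$, the *weighted lifetime sum* of degree-zero persistent homology has the equivalent definition
$$
\mathbf E_\rho^\alpha(\mathcal W):=\min_{\mathcal T}\sum_{\{u,u'\}\in\mathcal T}\rho(u,u')^\alpha ,
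$$
where $\mathcal T$ ranges over spanning trees of $\mathcal W$.

A *weighting* at scale $s$ is a vector $b$ with $\sum_{w}e^{-s\rho(u,w)}b(w)=1$ for all $u$, after points at distance zero have been identified. The *magnitude* (Leinster, 2013) and the *positive magnitude* (Andreeva et al., 2024) are
$$
\mathbf{Mag}^\rho(s\cdot\mathcal W):=\sum_wb(w)\ \le\ \sum_wb(w)_+=:\mathbf{PMag}^\rho(s\cdot\mathcal W).
$$
We omit $\rho$ when it is the Euclidean distance.

## 3 Main Theoretical Results

We first define a complexity measure and compare it with those of Section 2. We then state the key lemma and the generalization bounds that follow from it.

### 3.1 The loss capacity

For $x\in\mathcal Z^t$, $v\in[0,B]^t$ and $w\in\mathbb R^d$, set
$$
K_x(v,w):=\exp\Big(-\frac1B\sum_{j=1}^t|v_j-\ell(w,x_j)|\Big).
$$

**Definition 3.1.** A finitely supported nonnegative measure $M$ on $\mathbb R^d$ is *$x$-admissible* if
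$$
\sum_wM(w)K_x(v,w)\le1\qquad\text{for all }v\in[0,B]^t.
$$
The *loss capacity* $\mathbf{Cap}_x(\mathcal W)$ is the supremum of the masses of $x$-admissible measures supported in $\mathcal W$. Writing $S_I:=(z_i)_{i\in I}$, we define
$$
H_J=H_J(S,U):=\binom nJ^{-1}\sum_{I\subset\{1,\dots,n\},\ |I|=J}\log\mathbf{Cap}_{S_I}(\mathcal W_{S,U}).
$$

The quantity $H_J$ depends only on the training losses of the points of $\mathcal W_{S,U}$. The capacity is a variant of the maximum diversity of Meckes (2015) and Leinster and Meckes (2016). Its constraint is imposed at every loss vector $v$, whether or not the set realizes it. This lets us combine measures that live on different sets.

**Lemma 3.2.** Let $\rho$ be a pseudometric on $\mathcal W$ with $\rho\ge d_x$.

(a) $\mathbf{Cap}_x(\mathcal W)\le|\mathcal W|$, and $\mathbf{Cap}_x(\mathcal W)\le e^\delta N_\delta^\rho(\mathcal W)$ for all $\delta>0$.

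(b) If $\mathcal W$ is finite and $\mathcal T$ is any spanning tree, then $\mathbf{Cap}_x(\mathcal W)\le1+\sum_{\{u,u'\}\in\mathcal T}\min\{1,\rho(u,u')\}$.

(c) If $\mathcal W$ is finite and $\rho$ is induced by a map into a finite-dimensional $\ell_1$ or Euclidean space, then $\mathbf{Cap}_x(\mathcal W)\le\mathbf{Mag}^\rho(\mathcal W)$.

Part (b) is modeled on the formula of Leinster (2013) for the magnitude of a tree. Part (c) adapts the known comparison between maximum diversity and magnitude.

### 3.2 Worst-case generalization bounds for stable random sets

For $J\in\{1,\dots,n\}$, let
$$
F_J(S,U):=G_S(\mathcal W_{S,U})-\frac{7B}JH_J(S,U).
$$
Let $S^i$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. The key lemma bounds the mean of $F_J$ under an arbitrary reweighting.

**Lemma 3.3.** Under Assumptions 2.1 and 2.2, let $\varphi$ and $\bar\varphi$ be bounded and measurable, with $0\le\varphi(S,U)\le\bar\varphi(S)$. Then
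$$
\mathbb E[\varphi F_J]\le\frac{10BJ}m\,\mathbb E\bar\varphi+B\max_{1\le i\le n}\mathbb E\big(\varphi(S,U)-\varphi(S^i,U)\big)_+ .
$$

The idea is to add training points to the metric one at a time. If the algorithm overfits, its overfitting hypotheses have a lower loss at $z_i$ when trained on $S$ than when trained on $S^i$. By stability, $\mathcal W_{S,U}$ contains approximate copies of both kinds. Adding $z_i$ to the metric partly separates them, so a weighted version of the log-capacity increases. The increase is *linear* in the generalization error, and the total increase over $J$ steps is at most $H_J$.

Three choices of $\varphi$ give our main theorem.

**Theorem 3.4.** Under Assumptions 2.1 and 2.2, let $J\in\{1,\dots,n\}$ and $\zeta\in(0,1)$.

(i) In expectation,
$$
\mathbb E\,G_S(\mathcal W_{S,U})\le\frac{7B}J\,\mathbb EH_J+\frac{10BJ}m.
$$

(ii) With probability at least $1-\zeta$ over $S$,
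$$
\mathbb E_UG_S(\mathcal W_{S,U})\le\frac{7B}J\,\mathbb E_UH_J+\frac{10BJ}m+3B\sqrt{\frac{\log(1/\zeta)}m}.
$$

(iii) With probability at least $1-\zeta$ over $(S,U)$,
$$
G_S(\mathcal W_{S,U})\le\frac{7B}JH_J+\frac{10BJ}{m\zeta}+\frac{3B}{\sqrt{m\zeta}}.
$$

Lemma 3.4 of Tuci et al. (2025) balances $J\beta_n$ against a Rademacher complexity on $J$ fresh points, which decays like $J^{-1/2}$. In (i), the complexity is divided by $J$. This is what changes the exponent from $1/3$ to $1/2$.

If Assumption 2.2 holds for each fixed value of $U$, we can apply (ii) conditionally on $U$. This gives a single-run bound with logarithmic dependence on $1/\zeta$. In general, the polynomial dependence in (iii) is necessary (Theorem 5.1).

**Recovering classical bounds.** For a fixed finite set we have $m=n$, and optimizing (i) gives the order $B\sqrt{(1+\log|\mathcal W|)/n}$. For a singleton we have $H_J=0$. Taking $J=1$ then gives $10(\beta_n+B/n)$ in (i), and in (iii) a polynomial bound of the type proved by Devroye and Wagner (1979) and Bousquet and Elisseeff (2002). Part (ii) has the tail of Feldman and Vondrák (2018). For singletons, sharper tails are known (Bousquet et al., 2020; Nguyen-Cung and Nguyen, 2026).

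## 4 Applications

Assumptions 2.1 and 2.2 hold throughout this section. Only the Euclidean statements use the following condition of Tuci et al. (2025).

**Condition (L).** There is a measurable $L_{S,U}>0$ such that $|\ell(w,z)-\ell(w',z)|\le L_{S,U}\|w-w'\|$ for all $w,w'\in\mathcal W_{S,U}$ and all $z$.

### 4.1 Topological bounds

For finite $\mathcal W_{S,U}$ and $\alpha\in(0,1]$, let
$$
\Lambda_\alpha:=\log\big(1+(\sqrt m/B)^\alpha\,\mathbf E_{\rho_S}^\alpha(\mathcal W_{S,U})\big).
$$

**Theorem 4.1.** Suppose that $\mathcal W_{S,U}$ is almost surely finite. Let $\Lambda$ be either $\Lambda_\alpha$ or $\log|\mathcal W_{S,U}|$, and let $\zeta\in(0,1)$.

(i) In expectation,
$$
\mathbb E\,G_S(\mathcal W_{S,U})\le28B\sqrt{\frac{1+\mathbb E\Lambda}m}.
$$

(ii) With probability at least $1-\zeta$ over $S$,
$$
\mathbb E_UG_S(\mathcal W_{S,U})\le28B\sqrt{\frac{1+\mathbb E_U\Lambda+\log(1/\zeta)}m}.
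$$

(iii) For each $h\ge1$, with probability at least $1-\zeta$ over $(S,U)$,
$$
\Lambda\le h\quad\Longrightarrow\quad G_S(\mathcal W_{S,U})\le28B\sqrt{\frac h{m\zeta}}.
$$

Under (L) we have $\mathbf E^\alpha_{\rho_S}\le L_{S,U}^\alpha\mathbf E^\alpha$. Since $m\le n$, the quantity $\Lambda_\alpha$ never exceeds the logarithm in (1). The theorem therefore also holds with the Euclidean complexity of (1). In its stated form it applies directly to the $0$–$1$ loss, and $\Lambda_\alpha$ is obtained from one minimum spanning tree.

Tuci et al. (2025, Corollary 3.3) show that projected SGD with a fixed horizon and suitable step sizes has $\beta_n=\mathcal O(1/n)$ on smooth Lipschitz losses. In that setting the prefactor improves from $n^{-1/3}$ to $n^{-1/2}$.

**Theorem 4.2.** Suppose that $\mathcal W_{S,U}$ is almost surely finite. All three parts of Theorem 3.4 hold with $H_J$ replaced by
$$
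\binom nJ^{-1}\sum_{|I|=J}\log\mathbf{Mag}^{\rho_{S_I}}\big(JB^{-1}\cdot\mathcal W_{S,U}\big).
$$
Under (L), they also hold with $H_J$ replaced by $\log\mathbf{Mag}(JL_{S,U}B^{-1}\cdot\mathcal W_{S,U})$. In particular,
$$
\mathbb E\,G_S(\mathcal W_{S,U})\le10J\Big(\beta_n+\frac Bn\Big)+\frac{7B}J\,\mathbb E\log\mathbf{Mag}\big(JL_{S,U}B^{-1}\cdot\mathcal W_{S,U}\big).\tag{3}
$$

For comparison, take $B=1$ and $\lambda=J\beta_n^{1/3}$. The right side of (2) becomes
$$
2\beta_n^{1/3}+J\beta_n^{2/3}+\frac2J\,\mathbb E\log\mathbf{PMag}(JL_{S,U}\cdot\mathcal W_{S,U}).
$$
Up to constants, (3) removes the first term, replaces $\mathbf{PMag}$ by $\mathbf{Mag}$, and replaces $\beta_n^{2/3}$ by $\beta_n+1/n$. The hypotheses of (2) force $\beta_n+1/n\le2\beta_n^{2/3}$.

### 4.2 Intrinsic dimensions

Let $\overline{\dim}_{\mathrm B}(\mathcal W):=\limsup_{\delta\to0}\log N_\delta(\mathcal W)/\log(1/\delta)$. The next result is the counterpart of Theorem 4.3 of Tuci et al. (2025), with $m^{-1/2}$ in place of $\beta_n^{1/3}$.

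**Corollary 4.3.** Assume (L), and suppose that $\mathcal W_{S,U}$ is almost surely bounded. There is $\delta_n>0$ such that, for all $0<\delta<\delta_n$,
$$
\mathbb E\,G_S(\mathcal W_{S,U})\le7\delta\,\mathbb EL_{S,U}+28B\sqrt{\frac{\big(1+\mathbb E\,\overline{\dim}_{\mathrm B}(\mathcal W_{S,U})\big)\log(1/\delta)}m}.
$$

## 5 Tightness of the Bounds

**Theorem 5.1.** Let $B=1$, $\alpha\in(0,1]$, $\beta\in[1/n,1]$, $m=(\beta+1/n)^{-1}$ and $k\in\mathbb N^\star$. In each case below, there is a learning problem with a $1$-Lipschitz loss, and a $\beta$-random set stable algorithm with $|\mathcal W_{S,U}|\le2^k$, having the stated properties.

(a) If $k\beta\le1$, then $1+\mathbb E\Lambda_\alpha\le3k$ and $\mathbb E\,G_S(\mathcal W_{S,U})\ge\frac18\sqrt{k/m}$.

(b) If $n\ge128$ and $k\beta\le\zeta\le\frac14$, then $G_S(\mathcal W_{S,U})\ge\frac1{16}\sqrt{k/(m\zeta)}$ with probability at least $\zeta$.

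(c) If $\beta=2k^{-3/2}$, then $\mathbb E\sqrt{\log|\mathcal W_{S,U}|}\le1$ and $\mathbb E\,G_S(\mathcal W_{S,U})\ge\beta^{1/3}/6$.

Part (a) shows that Theorem 4.1(i) is attained up to an absolute constant. Part (b) does the same for Theorem 4.1(iii) with $\Lambda=\log|\mathcal W_{S,U}|$, jointly in the stability, the complexity and the confidence.

Part (c) explains the form of our bound. No estimate of order $m^{-a}(1+\mathbb E\sqrt{\log|\mathcal W_{S,U}|})$ holds with $a>1/3$. The obstruction comes from rare runs of very large complexity, which $\sqrt{\mathbb E\Lambda}$ accounts for.

Theorem 3.4 also contains the older form. Appendix B shows that $H_J\le J/2$ and $H_J\le\Lambda+J/\sqrt m$. Hence $H_J/J\le\sqrt{\Lambda/(2J)}+m^{-1/2}$. For $m\ge1$, the choice $J=\lceil m^{2/3}\rceil$ gives a bound of order $Bm^{-1/3}(1+\mathbb E\sqrt\Lambda)$. For $B=1$ and $\beta_n\ge1/n$, this implies (1) up to a constant.

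## 6 Concluding Remarks

Under random set stability, the price of data dependence in topological bounds is the replacement of $1/n$ by $1/n+\beta_n/B$. The complexity can be read from the training losses, and the guarantees hold with high probability.

**Limitations & future work.** We have not optimized the constants or evaluated the bounds empirically. Using them still requires an upper bound on $\beta_n$. We do not claim that the $\log(1/\zeta)$ term in part (ii) is optimal. Our lower bounds rely on the algorithm's randomness, so they do not exclude better rates under stronger stability notions. Finally, the dependence on $m$ inside the logarithm cannot be dropped for $\rho_S$ (Remark B.4). We do not settle whether it can be dropped for Euclidean lifetime sums.

# Appendices

- **Appendix A** collects elementary properties of the capacity and settles measurability.
- **Appendix B** proves the results of the main text.

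Dividing the loss by $B$ leaves $m$, $H_J$ and $\Lambda_\alpha$ unchanged. We therefore take $B=1$ and write $\beta=\beta_n$, so that $1/m=\beta+1/n$. For a measure $\pi$, we write $\pi[f]:=\int f\,\mathrm d\pi$.

## A Additional Technical Background

We use two published facts.

**(F1)** There are measurable maps $e_1,e_2,\ldots:\mathrm{CL}(\mathbb R^d)\to\mathbb R^d$ such that $\{e_j(\mathcal W)\}_{j\ge1}$ is a dense subset of $\mathcal W$ for every $\mathcal W$. This is the Castaing representation (Molchanov, 2017).

**(F2)** For distinct points $a_1,\dots,a_N$ of a finite-dimensional $\ell_1$ or Euclidean space, the matrix $(e^{-\|a_i-a_j\|})_{i,j}$ is positive definite (Leinster, 2013).

### A.1 Elementary properties

The triangle inequality gives
$$
e^{-d_x(w,u)}K_x(v,u)\le K_x(v,w).\tag{4}
$$
So an atom can be moved from $w$ to $u$ without breaking admissibility, provided its mass is multiplied by $e^{-d_x(w,u)}$.

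Every unit point mass is admissible. An $x$-admissible measure is $(x,z)$-admissible for any $z\in\mathcal Z$. Conversely, if $M$ is $(x,z)$-admissible, then setting the last coordinate of $v$ to $1/2$ shows that $e^{-1/2}M$ is $x$-admissible. Hence
$$
1\le\mathbf{Cap}_x(\mathcal W)\le\mathbf{Cap}_{(x,z)}(\mathcal W)\le e^{1/2}\,\mathbf{Cap}_x(\mathcal W).\tag{5}
$$
The capacity does not depend on the order of $x$, and it equals $1$ for the empty tuple. It follows that $0\le H_t\le H_J\le J/2$ for $t\le J$.

### A.2 Weighted capacity and measurable maximizers

For a bounded function $g$, define
$$
\Psi(\mathcal W,x,g):=\log\sup\big\{M[e^g]:M\text{ is $x$-admissible and supported in }\mathcal W\big\}.
$$
We use this with $\mathcal W=\mathcal W_{S,U}$, $x=S_I$ and $g=\lambda G_S$, where $\lambda\ge0$. The function $G_S$ is continuous on $\mathcal W_{S,U}$ by dominated convergence.

For a finitely supported rational probability vector $p$, let
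$$
M_p:=\frac{\sum_jp_j\,\delta_{e_j(\mathcal W)}}{\max_v\sum_jp_jK_x(v,e_j(\mathcal W))}.
$$
This measure is admissible. Its weights are measurable in $(\mathcal W,x)$, because the maximum is a supremum over rational $v$.

The quantity $e^{\Psi}$ is the supremum of $P[e^g]/\max_vP[K_x(v,\cdot)]$ over finitely supported probability measures $P$ on $\mathcal W$. This ratio is continuous in the atoms and weights of $P$. Therefore $\Psi=\sup_p\log M_p[e^g]$. For closed sets that the algorithm never outputs, we take this countable supremum as the definition.

In particular, $\Psi$, $H_J$ and $G_S(\mathcal W_{S,U})$ are measurable. Fix an enumeration of the vectors $p$. The *$\varepsilon$-maximizer* is the first $M_p$ with $\log M_p[e^g]\ge\Psi-\varepsilon$. For fixed $I$ and $\lambda$, it is a measurable function of $(\mathcal W,S)$. It depends on $U$ only through $\mathcal W_{S,U}$.

## B Omitted Proofs

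### B.1 Proof of Lemma 3.2

Let $M$ be admissible and supported in $\mathcal W$. Taking $v=(\ell(u,x_j))_j$ and using $\rho\ge d_x$ gives
$$
\sum_wM(w)e^{-\rho(u,w)}\le1\qquad\text{for all }u\in\mathcal W.\tag{6}
$$

(a) By (6), each point has mass at most $1$. Each ball of radius $\delta$ centered in $\mathcal W$ has mass at most $e^\delta$.

(b) Root the tree. Let $q(u):=1$ at the root, and $q(u):=1-e^{-\rho(u,\mathrm{parent}(u))}$ elsewhere. Given $w$, let $w=u_0,\dots,u_r$ be its path to the root. Put $s_j:=\sum_{l<j}\rho(u_l,u_{l+1})$, so that $s_j\ge\rho(w,u_j)$. Then
$$
\sum_uq(u)e^{-\rho(u,w)}\ge\sum_{j<r}\big(e^{-s_j}-e^{-s_{j+1}}\big)+e^{-s_r}=1.
$$
Integrating against $M$ and using (6) gives $M(\mathcal W)\le\sum_uq(u)$. The claim follows from $1-e^{-y}\le\min\{1,y\}$.

(c) Identify points at distance zero and add their masses. This preserves (6). By (F2), the matrix $Z=(e^{-\rho(u,w)})$ is positive definite. Let $b=Z^{-1}\mathbf 1$ be the weighting. By Cauchy–Schwarz and (6),
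$$
M(\mathcal W)^2=(M^\top Zb)^2\le(M^\top ZM)(b^\top Zb)\le M(\mathcal W)\,\mathbf{Mag}^\rho(\mathcal W).\qquad\square
$$

### B.2 Consequences of random set stability

For a finite measure $\nu$ on $\mathcal Z$, let
$$
D_\nu(w,\mathcal W):=\inf_{u\in\mathcal W}\int|\ell(w,z)-\ell(u,z)|\,\mathrm d\nu(z).
$$
On the sets $\mathcal W_{S,U}$, the infimum can be restricted to the points $e_j(\mathcal W_{S,U})$, so it is measurable. The next lemma is the only place where Assumption 2.2 is invoked.

**Lemma B.1.** Fix datasets $S,S'$ that differ in at most one position, and a finite measure $\nu$ not depending on $U$. Let $\pi'=\sum_jp_j(\mathcal W_{S',U})\,\delta_{e_j(\mathcal W_{S',U})}$, where the functions $p_j\ge0$ are measurable and sum to $1$. Then
$$
\mathbb E_U\,\pi'\big[D_\nu(\cdot,\mathcal W_{S,U})\big]\le\beta\,\nu(\mathcal Z).
$$

*Proof.* The case $S=S'$ is trivial. For $\xi\in(0,1)$, let $\omega_\xi(\mathcal W):=e_j(\mathcal W)$, where $j$ is the least index with $p_1(\mathcal W)+\dots+p_j(\mathcal W)\ge\xi$. This is a selection that ignores its second argument. Apply Assumption 2.2 to it, with the roles of $S$ and $S'$ exchanged, and integrate over $z$ against $\nu$. Since $\omega'$ returns a point of $\mathcal W_{S,U}$, Tonelli's theorem gives
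$$
\mathbb E_UD_\nu\big(\omega_\xi(\mathcal W_{S',U}),\mathcal W_{S,U}\big)\le\beta\,\nu(\mathcal Z).
$$
The integrand is jointly measurable in $(\xi,U)$. Integrating over $\xi$ proves the claim. $\square$

Let $\hat\mu_S$ be the empirical measure of $S$. If $S$ and $S'$ differ in at most one position, then for all $w$ and $u$,
$$
|G_{S'}(w)-G_S(u)|\le\frac1n+\int|\ell(w,z)-\ell(u,z)|\,\mathrm d(\mu_z+\hat\mu_S)(z).\tag{7}
$$

**Lemma B.2.** If $S\simeq S'$, then $\mathbb E_U\big(F_J(S,U)-F_J(S',U)\big)_+\le9/m$.

*Proof.* Write $\mathcal W=\mathcal W_{S,U}$ and $\mathcal W'=\mathcal W_{S',U}$. Let $i$ be the position where the datasets differ.

Let $w$ be the first point $e_j(\mathcal W')$ at which $G_{S'}$ is within $\varepsilon$ of $\sup_lG_{S'}(e_l(\mathcal W'))=G_{S'}(\mathcal W')$. By (7),
$$
G_{S'}(\mathcal W')-G_S(\mathcal W)\le\varepsilon+\frac1n+D_{\mu_z+\hat\mu_S}(w,\mathcal W).
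$$
The right side is nonnegative. Applying Lemma B.1 and letting $\varepsilon\to0$ gives
$$
\mathbb E_U\big(G_{S'}(\mathcal W')-G_S(\mathcal W)\big)_+\le2\beta+\frac1n.\tag{8}
$$

Next, fix $I$ with $|I|=J$, and put $x:=S'_I$ and $\nu:=\sum_j\delta_{x_j}$. Let $M'$ be the $\varepsilon$-maximizer of $\Psi(\mathcal W',x,0)$, and let $\pi':=M'/M'(\mathcal W')$. Using (4), move each atom of $M'$ to a point of $\mathcal W$ that almost attains $D_\nu$. Passing to the limit and using Jensen's inequality, we get
$$
\log\mathbf{Cap}_x(\mathcal W)\ge\log M'\big[e^{-D_\nu(\cdot,\mathcal W)}\big]\ge\log\mathbf{Cap}_x(\mathcal W')-\varepsilon-\pi'[D_\nu(\cdot,\mathcal W)].
$$
By (5), $\log\mathbf{Cap}_x(\mathcal W)\le\log\mathbf{Cap}_{S_I}(\mathcal W)+\frac12\mathbf 1_{i\in I}$. Combine the two inequalities, average over $I$, apply Lemma B.1, and let $\varepsilon\to0$:
$$
\mathbb E_U\big(H_J(S',U)-H_J(S,U)\big)_+\le J\beta+\frac J{2n}.\tag{9}
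$$
Both (8) and (9) also hold with $S$ and $S'$ exchanged. The quantity in the lemma is therefore at most $2\beta+\frac1n+7\beta+\frac7{2n}\le\frac9m$. $\square$

### B.3 A key technical step: merging two admissible measures

The following statement is deterministic.

**Lemma B.3.** Let $x\in\mathcal Z^t$ and $z\in\mathcal Z$. Let $M$ and $M'$ be nonzero $x$-admissible measures supported in $\mathcal W$ and $\mathcal W'$, and let $g,g'$ be bounded functions. Define
$$
A:=M[e^g],\qquad A':=M'[e^{g'}],\qquad\pi:=e^gM/A,\qquad\pi':=e^{g'}M'/A',
$$
$$
c(w):=\inf_{u\in\mathcal W}\big\{d_{(x,z)}(w,u)+|g'(w)-g(u)|\big\}.
$$
Then
$$
\Psi(\mathcal W,(x,z),g)\ge\frac{\log A+\log A'}2+\frac{\pi'[\ell(\cdot,z)]-\pi[\ell(\cdot,z)]}5-\pi'[c].
$$

*Proof.* Put $a:=\pi[\ell(\cdot,z)]$ and $a':=\pi'[\ell(\cdot,z)]$. Let $\theta:=1/4$ if $a'>a$, and $\theta:=0$ otherwise. For $y\in[0,1]$, define
$$
f_0(y):=\frac12-\theta\Big(y-\frac{a+a'}2\Big),\qquad f_1(y):=1-f_0(y).
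$$
Both functions take values in $[\frac14,\frac34]$ and have slope at most $\frac14$ in absolute value. Their logarithms are thus $1$-Lipschitz. So for $j\in\{0,1\}$ and $(v,y)\in[0,1]^{t+1}$,
$$
f_j(\ell(w,z))\,K_{(x,z)}\big((v,y),w\big)\le f_j(y)\,K_x(v,w).\tag{10}
$$
Since $f_0$ and $f_1$ are affine,
$$
\pi\big[f_0(\ell(\cdot,z))\big]=\pi'\big[f_1(\ell(\cdot,z))\big]=r:=\frac12\Big(1+\frac{(a'-a)_+}4\Big).
$$

Fix $\varepsilon>0$. For each atom $w$ of $M'$, choose $Tw\in\mathcal W$ attaining $c(w)$ within $\varepsilon$. Consider the following measure on $\mathcal W$:
$$
M^+:=\sum_wM(w)f_0(\ell(w,z))\,\delta_w+\sum_wM'(w)f_1(\ell(w,z))\,e^{-d_{(x,z)}(w,Tw)}\,\delta_{Tw}.
$$
By (4) and (10),
$$
M^+\big[K_{(x,z)}((v,y),\cdot)\big]\le f_0(y)\,M[K_x(v,\cdot)]+f_1(y)\,M'[K_x(v,\cdot)]\le1.
$$
Hence $M^+$ is $(x,z)$-admissible.

The probability measure $\tilde\pi:=f_1(\ell(\cdot,z))\,\pi'/r$ satisfies $\tilde\pi\le2\pi'$, and $c\ge0$. By Jensen's inequality and then the arithmetic–geometric mean inequality,
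$$
M^+[e^g]\ge rA+rA'\,\tilde\pi[e^{-c-\varepsilon}]\ge r\big(A+A'e^{-2\pi'[c]-\varepsilon}\big)\ge2r\sqrt{AA'}\,e^{-\pi'[c]-\varepsilon/2}.
$$
By concavity, $\log(1+y/4)\ge y\log(5/4)\ge y/5$ on $[0,1]$. Thus $\log(2r)\ge(a'-a)/5$. Take logarithms and let $\varepsilon\to0$. $\square$

### B.4 Proof of Lemma 3.3

We weight hypotheses exponentially by their generalization error. This device comes from the privacy-based arguments of Bassily et al. (2016) and Feldman and Vondrák (2018). There the weights live on a fixed index set. Here the reference measure is chosen by maximizing the capacity.

Set $\lambda:=J/2$, and write
$$
G^*:=G_S(\mathcal W_{S,U}),\qquad C_I:=\log\mathbf{Cap}_{S_I}(\mathcal W_{S,U}),\qquad\Phi_I:=\Psi(\mathcal W_{S,U},S_I,\lambda G_S),
$$
$$
\tau:=\max_i\mathbb E\big(\varphi(S,U)-\varphi(S^i,U)\big)_+ .
$$
All these quantities are bounded. By Appendix A.1, $\Phi_I$ is nondecreasing in $I$, and
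$$
\Phi_\emptyset=\lambda G^*\le\Phi_I\le\lambda G^*+C_I.\tag{11}
$$

**Step 1: the weighted measure nearly attains the worst case.** Fix $\varepsilon>0$. Let $M_I$ be the $\varepsilon$-maximizer for $\Phi_I$, and let $\pi_I$ be the probability measure proportional to $e^{\lambda G_S}M_I$. By Jensen's inequality and (11),
$$
C_I\ge\log M_I[1]=\log M_I[e^{\lambda G_S}]+\log\pi_I[e^{-\lambda G_S}]\ge\lambda G^*-\varepsilon-\lambda\,\pi_I[G_S].
$$
Therefore
$$
\pi_I[G_S]\ge G^*-\frac{2(C_I+\varepsilon)}J.\tag{12}
$$

**Step 2: adding one training point to the metric.** Fix $I$ with $|I|=t<J$, and fix $i\notin I$. Primes denote quantities evaluated at $(S^i,U)$. Since $i\notin I$, both $M_I$ and $M_I'$ are $S_I$-admissible. We apply Lemma B.3 to them with
$$
x=S_I,\qquad z=z_i,\qquad g=\lambda G_S,\qquad g'=\lambda G_{S^i}.
$$
By (7), $c(w)\le\lambda/n+D_\nu(w,\mathcal W_{S,U})$, where
$$
\nu:=\sum_{j\in I\cup\{i\}}\delta_{z_j}+\lambda(\mu_z+\hat\mu_S),\qquad\nu(\mathcal Z)=t+1+J\le2J.
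$$
Put $Y:=\lambda/n+\pi_I'[D_\nu(\cdot,\mathcal W_{S,U})]$. We obtain
$$
\Phi_{I\cup\{i\}}-\Phi_I\ge\frac{\Phi_I'-\Phi_I}2+\frac{\pi_I'[\ell(\cdot,z_i)]-\pi_I[\ell(\cdot,z_i)]}5-Y-\varepsilon.\tag{13}
$$
For fixed $(S,S^i)$, the measure $\nu$ is deterministic and $\pi_I'$ is a function of $\mathcal W_{S^i,U}$. Lemma B.1 thus gives
$$
\mathbb E_UY\le\kappa:=2J\beta+\frac J{2n}.
$$

**Step 3: symmetrization.** Let $\psi:=\min\{\varphi,\varphi'\}$. Exchanging $z_i$ and $z_i'$ preserves both $\psi$ and the joint law. Hence
$$
\mathbb E[\psi\Phi_I']=\mathbb E[\psi\Phi_I],\qquad\mathbb E\big[\psi\,\pi_I'[\ell(\cdot,z_i)]\big]=\mathbb E\big[\psi\,\pi_I[\ell(\cdot,z_i')]\big].
$$
Since $Y\ge0$ and $\psi\le\bar\varphi(S)$, we also have $\mathbb E[\psi Y]\le\kappa\,\mathbb E\bar\varphi$.

Multiply (13) by $\psi$ and take expectations. The left side of (13) is nonnegative and $\varphi\ge\psi$, so
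$$
5\,\mathbb E\big[\varphi(\Phi_{I\cup\{i\}}-\Phi_I)\big]\ge\mathbb E\big[\psi\,\pi_I[\ell(\cdot,z_i')-\ell(\cdot,z_i)]\big]-5(\kappa+\varepsilon)\,\mathbb E\bar\varphi.
$$
The loss difference lies in $[-1,1]$, and $\varphi-\psi=(\varphi-\varphi')_+$. Replacing $\psi$ by $\varphi$ on the right therefore costs at most $\tau$. Neither $\varphi$ nor $\pi_I$ depends on $z_i'$, so we may then integrate it out:
$$
5\,\mathbb E\big[\varphi(\Phi_{I\cup\{i\}}-\Phi_I)\big]\ge\mathbb E\big[\varphi\,\pi_I[\mathcal R-\ell(\cdot,z_i)]\big]-\tau-5(\kappa+\varepsilon)\,\mathbb E\bar\varphi.\tag{14}
$$

**Step 4: averaging and telescoping.** Since the loss lies in $[0,1]$,
$$
\frac1{n-t}\sum_{i\notin I}\ell(w,z_i)\le\widehat{\mathcal R}_S(w)+\frac tn\qquad\text{for all }w.
$$
Let $\bar\Phi_t$ be the average of $\Phi_I$ over all $I$ of size $t$. Average (14) over $i\notin I$, and then over $I$. The set $I\cup\{i\}$ is then uniform among the sets of size $t+1$. Using (12) and $H_t\le H_J$, and letting $\varepsilon\to0$, we get
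$$
5\,\mathbb E\big[\varphi(\bar\Phi_{t+1}-\bar\Phi_t)\big]\ge\mathbb E\Big[\varphi\Big(G^*-\frac{2H_J}J\Big)\Big]-\tau-\Big(5\kappa+\frac Jn\Big)\mathbb E\bar\varphi.
$$
Here $5\kappa+J/n=10J\beta+7J/(2n)\le10J/m$. Sum over $t=0,\dots,J-1$ and divide by $J$. By (11), $\bar\Phi_J-\bar\Phi_0\le H_J$. Therefore
$$
\frac5J\,\mathbb E[\varphi H_J]\ge\mathbb E\Big[\varphi\Big(G^*-\frac{2H_J}J\Big)\Big]-\tau-\frac{10J}m\,\mathbb E\bar\varphi .
$$
Rearranging proves the lemma. $\square$

### B.5 Proof of Theorem 3.4

**(i)** Take $\varphi=\bar\varphi=1$ in Lemma 3.3.

**(ii)** We bound the derivative of the log-moment generating function, as in the method of exchangeable pairs (Chatterjee, 2007). Let $f(S):=\mathbb E_UF_J(S,U)$, which is bounded. By Lemma B.2, $|f(S)-f(S^i)|\le9/m$.

For $\theta\ge0$, take $\varphi=\bar\varphi=e^{\theta f(S)}$. Exchangeability and the inequality $|e^a-e^b|\le|a-b|(e^a+e^b)/2$ give
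$$
\mathbb E\big(\varphi(S)-\varphi(S^i)\big)_+=\frac12\,\mathbb E\big|\varphi(S)-\varphi(S^i)\big|\le\frac{9\theta}{2m}\,\mathbb E\varphi.
$$
Lemma 3.3 now yields
$$
\frac{\mathrm d}{\mathrm d\theta}\log\mathbb Ee^{\theta f}=\frac{\mathbb E[\varphi F_J]}{\mathbb E\varphi}\le\frac{10J}m+\frac{9\theta}{2m}.
$$
Thus $\log\mathbb Ee^{\theta f}\le10J\theta/m+9\theta^2/(4m)$. Chernoff's bound gives $\mathbb P(f>10J/m+u)\le e^{-mu^2/9}$ for $u\ge0$. Take $u=3\sqrt{\log(1/\zeta)/m}$.

**(iii)** For $u>0$, take $\varphi:=\min\{1,(F_J)_+/u\}$ and $\bar\varphi:=1$. Then $\varphi F_J\ge u\,\mathbf 1_{F_J\ge u}$. Moreover, $\varphi$ is a nondecreasing $(1/u)$-Lipschitz function of $F_J$. Lemmas 3.3 and B.2 give
$$
\mathbb P(F_J\ge u)\le\frac1{u^2}\Big(\frac{10J}m\,u+\frac9m\Big).
$$
For $u=10J/(m\zeta)+3/\sqrt{m\zeta}$, we have
$$
\zeta u^2=\frac{10J}m\,u+3u\sqrt{\frac\zeta m}\ge\frac{10J}m\,u+\frac9m .
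$$
Hence $\mathbb P(F_J\ge u)\le\zeta$. $\square$

### B.6 Proofs for Section 4

**Proof of Theorem 4.1.** We first show that, for all $J\le n$,
$$
H_J\le\Lambda+\frac J{\sqrt m}.\tag{15}
$$
For $\Lambda=\log|\mathcal W_{S,U}|$, this follows from Lemma 3.2(a).

For $\Lambda=\Lambda_\alpha$, let $\mathcal T$ be a tree attaining $\mathbf E^\alpha_{\rho_S}(\mathcal W_{S,U})$. Apply Lemma 3.2(b) with $\rho=d_{S_I}$, using this same tree for every $I$. The average of $d_{S_I}$ over $|I|=J$ is $J\rho_S$. The functions $\log$ and $\min\{1,\cdot\}$ are concave, and $\min\{1,y\}\le y^\alpha$. Therefore
$$
H_J\le\log\Big(1+\sum_{\{u,u'\}\in\mathcal T}\min\{1,J\rho_S(u,u')\}\Big)\le\log\big(1+J^\alpha\mathbf E^\alpha_{\rho_S}(\mathcal W_{S,U})\big)\le\Lambda_\alpha+\log\max\Big\{1,\frac J{\sqrt m}\Big\}.
$$
This implies (15).

We next record how to choose $J$. Let $m'\le m$ and $1\le h<m'/28^2$, and set $J:=\lceil\sqrt{m'h}\rceil$. Then $28<\sqrt{m'h}<m\le n$, so $J\le n$ and $J\le\frac{29}{28}\sqrt{m'h}$. Consequently,
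$$
\frac7J\Big(h+\frac J{\sqrt m}\Big)+\frac{10J}{m'}\le25\sqrt{\frac h{m'}}.\tag{16}
$$
In each case below, the claim is trivial when $h\ge m'/28^2$, because $G_S\le1$.

(i) Use Theorem 3.4(i), (15) and (16), with $m'=m$ and $h=1+\mathbb E\Lambda$.

(ii) Take $m'=m$. For each integer $1\le h<m/28^2$, apply Theorem 3.4(ii) with $J=\lceil\sqrt{mh}\rceil$ and failure probability $\zeta e^{-h}$. These probabilities sum to less than $\zeta$. On the event that all the bounds hold, use the one with $h=\lfloor\mathbb E_U\Lambda\rfloor+1$. By (15) and (16),
$$
\mathbb E_UG_S(\mathcal W_{S,U})\le25\sqrt{\frac hm}+3\sqrt{\frac{h+\log(1/\zeta)}m}\le28\sqrt{\frac{1+\mathbb E_U\Lambda+\log(1/\zeta)}m}.
$$

(iii) Use Theorem 3.4(iii), (15) and (16), with $m'=m\zeta$. The remaining term satisfies $3/\sqrt{m'}\le3\sqrt{h/m'}$. $\square$

**Proof of Theorem 4.2.** The pseudometric $d_{S_I}=J\rho_{S_I}$ is induced by the map $w\mapsto(\ell(w,z_i))_{i\in I}$ into $\ell_1^J$. Under (L), it is at most $JL_{S,U}\|w-w'\|$ on $\mathcal W_{S,U}$. Lemma 3.2(c) shows that both expressions in the statement are at least $H_J$. The result follows from Theorem 3.4. $\square$

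**Proof of Corollary 4.3.** Almost surely,
$$
\log N_\delta(\mathcal W_{S,U})\le\big(1+\overline{\dim}_{\mathrm B}(\mathcal W_{S,U})\big)\log(1/\delta)
$$
for all small enough $\delta$. By dominated convergence, there is $\delta_n\in(0,1/e]$ such that, for each $\delta<\delta_n$, this inequality fails with probability at most $m^{-1/2}$.

Where it holds, we use Lemma 3.2(a), which gives $H_J\le\log N_\delta(\mathcal W_{S,U})+J\delta L_{S,U}$. Where it fails, we use $H_J\le J/2$. With $h:=(1+\mathbb E\,\overline{\dim}_{\mathrm B}(\mathcal W_{S,U}))\log(1/\delta)\ge1$, we obtain
$$
\mathbb EH_J\le h+\frac J{\sqrt m}+J\delta\,\mathbb EL_{S,U}.
$$
If $h\ge m/28^2$, the claim is trivial. Otherwise it follows from Theorem 3.4(i) and (16) with $m'=m$. $\square$

### B.7 Proof of Theorem 5.1

The construction uses the parity strategy from hat-guessing puzzles, inside random cells. Fix $q\in(0,1/k]$ and $\eta\in(0,1]$.

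**The problem.** Let $\mathcal Z:=\{1,\dots,n^2\}\times\{-1,1\}$, with the uniform distribution. Write $z=(y,s)$ and $z_i=(y_i,s_i)$. The parameter space is $\mathbb R^{\mathcal Z}\times\mathbb R^k$. The loss $\ell(w,z)$ is the coordinate $w_z$ clipped to $[0,1]$, which is $1$-Lipschitz in $w$.

**The algorithm.** The randomness $U$ consists of an event $\mathcal E$ of probability $\eta$ and, independently, i.i.d. labels $\chi(y)\in\{0,1,\dots,k\}$. Each nonzero label has probability $q$. Define
$$
Q_S(y,s):=s\prod_{i:\ y_i\ne y,\ \chi(y_i)=\chi(y)}s_i.
$$
For $\sigma\in\{-1,1\}^k\cup\{0\}$, use the convention $\sigma_0:=0$. Let $w^\sigma_S$ be the point whose last $k$ coordinates are $\sigma$, and whose coordinate $z=(y,s)$ is
$$
\tfrac12\big(1-\sigma_{\chi(y)}Q_S(y,s)\big).
$$
On $\mathcal E$, the algorithm outputs $\{w_S^\sigma:\sigma\in\{-1,1\}^k\}$. Otherwise it outputs $\{w_S^0\}$.

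**Stability.** Let $\omega'(\mathcal W,w)$ be the first point $e_j(\mathcal W)$ with the same last $k$ coordinates as $w$, or $e_1(\mathcal W)$ if there is none. Then $\omega'(\mathcal W_{S',U},w_S^\sigma)=w_{S'}^\sigma$ for every $w_S^\sigma\in\mathcal W_{S,U}$.

Suppose that $S$ and $S'$ differ in $J$ positions, and fix $z=(y,s)$. Whichever point is selected, the losses of $w_S^\sigma$ and $w^\sigma_{S'}$ at $z$ can differ only if both of the following hold:

- the event $\mathcal E$ occurs;
- one of the $2J$ removed or inserted examples has first coordinate $y'\ne y$ with $\chi(y')=\chi(y)\ne0$.

This has probability at most $2J\eta kq^2$. The algorithm is therefore random set stable, for every $J$, with parameter $2\eta kq^2$.

**The error.** Since $Q_S(y,s)$ is odd in $s$, we have $\mathcal R(w_S^\sigma)=1/2$. Hence
$$
G_S(\mathcal W_{S,U})=\frac{\mathbf 1_{\mathcal E}}{2n}\sum_{j=1}^k\Big|\sum_{i:\ \chi(y_i)=j}Q_S(z_i)\Big|\ \ge0.
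$$
Let $X:=|\{i:\chi(y_i)\ne0\}|$. The $y_i$ are distinct with probability at least $1-\binom n2/n^2\ge\frac12$. For any such dataset, $X$ is binomial with parameters $(n,kq)$. Moreover, $Q_S(z_i)$ is then the product of the signs of all examples labeled $\chi(y_i)$, so it is constant within each label. Thus $G_S(\mathcal W_{S,U})=\mathbf 1_{\mathcal E}X/(2n)$ for these datasets. It follows that
$$
\mathbb E\,G_S(\mathcal W_{S,U})\ge\frac{\eta kq}4.\tag{17}
$$
If $nkq\ge8$, Chebyshev's inequality shows that the binomial variable is at least $nkq/2$ with probability at least $1/2$. In that case,
$$
\mathbb P\Big(G_S(\mathcal W_{S,U})\ge\frac{kq}4\Big)\ge\frac\eta4.\tag{18}
$$
Finally, the $\rho_S$-diameter of $\mathcal W_{S,U}$ is at most $X/n$, which has mean $kq$. By Jensen's inequality,
$$
\mathbb E\big[\mathbf E^\alpha_{\rho_S}(\mathcal W_{S,U})\big]\le2^k(kq)^\alpha.\tag{19}
$$

**Choice of parameters.** In each case below, $2\eta kq^2=\beta$ and $kq\le1$. Since $\beta\ge1/n$, we have $1/(2m)\le\beta\le1/m$.

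(a) Take $\eta=1$ and $q=\sqrt{\beta/(2k)}$. By (17), the expected error is at least $\frac14\sqrt{k\beta/2}\ge\frac18\sqrt{k/m}$. By (19) and Jensen's inequality, $\mathbb E\Lambda_\alpha\le\log(1+2^k\sqrt k)\le2k$.

(b) Take $\eta=4\zeta$ and $q=\sqrt{\beta/(8\zeta k)}$. Then $nkq\ge n\sqrt{\beta/2}\ge\sqrt{n/2}\ge8$, and $kq/4\ge\frac1{16}\sqrt{k/(m\zeta)}$. Apply (18).

(c) Take $\eta=k^{-1/2}$ and $q=1/k$. Then $\mathbb E\sqrt{\log|\mathcal W_{S,U}|}=\sqrt{\log2}$. By (17), the expected error is at least $\frac14(\beta/2)^{1/3}\ge\beta^{1/3}/6$. $\square$

**Remark B.4.** In case (a), take $\beta=1/n$ and $k=\lfloor\frac\alpha4\log_2n\rfloor$, and let $n\to\infty$. By (19), $\mathbb E[\mathbf E^\alpha_{\rho_S}(\mathcal W_{S,U})]\to0$. Meanwhile, $\sqrt m\,\mathbb E\,G_S(\mathcal W_{S,U})\ge\sqrt k/8\to\infty$. So Theorem 4.1(i) fails, for every constant, if the factor $\sqrt m$ is deleted from $\Lambda_\alpha$.
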